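# On the Price of Convexity in Classification With Flipped Labels

Claude

*Autonomous unpublished manuscript*

ψ-learning rests on the premise that a convex loss wastes accuracy once the classes cannot be separated. We determine this waste exactly. Suppose that $n$ Gaussian inputs in dimension $d$ are labeled by a hyperplane through the origin and that $k$ labels are flipped at random, where $k$ exceeds $d$ by a polylogarithmic factor. Consider all linear classifiers that minimize some convex margin loss with some ridge penalty, allowing both to be chosen with knowledge of the data and of the truth. The smallest excess error among them is, to first order,

$$\left\{\frac{(d-\log n)_+\,k}{2\pi n(n-k)}\right\}^{1/2},$$

whereas ψ-learning attains $d/n$. For Lipschitz losses chosen in advance, a sharp bound of order $(dk)^{1/2}/n$ holds in low dimensions as well. We also derive limit laws for the support vector machine and logistic regression, showing that a single flipped label slows both to the rate $n^{-3/4}$. These laws reproduce the original simulations on ψ-learning with no fitted constant.

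KEY WORDS: Convex loss; Generalization error; Label noise; Majorization; ψ-learning; Support vector machine.

## 1. INTRODUCTION

Shen, Tseng, Zhang, and Wong (2003) proposed replacing the hinge loss of the support vector machine (SVM) by a bounded, nonconvex loss ψ. Their main example was a rotation-invariant input, a linear boundary, and some randomly flipped labels. They derived the rate $n^{-1}$ for ψ-learning, and noted the absence of a lower bound for the SVM. In their simulations, the fitted exponent of the SVM error was $-.93$ with no flips, $-.78$ with one flip, $-.72$ with two, and $-.46$ with 10% flipped.

Two questions arise from this work. The first is whether the loss of accuracy is due to the hinge or to convexity itself. If another convex loss, perhaps one learned from the data, could match ψ-learning, then there would be little reason to accept nonconvex optimization. The second is how one observation can change a rate of convergence when the loss has bounded slope.

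We answer both questions for linear classifiers. In fixed dimension, and under the conditions stated later, the excess errors have the following orders.

| Method | Excess error with $k$ flips |
|---|---|
| ψ-learning | $1/n$ |
| Best convex rule chosen in advance | $k^{1/2}/n$ |
| SVM and logistic regression | $k^{1/4}/n^{3/4}$ |

The main theorem treats all convex losses simultaneously and gives the leading constant. It shows that complete freedom to choose the loss after seeing the data is worth exactly $\log n$ dimensions. When $d$ is larger than this, the accuracy of ψ-learning is out of reach of every convex margin loss. Moreover, any classifier with that accuracy has a competitor whose margins are at least as good by every convex criterion.

Section 2 characterizes the classifiers that convex losses can produce. Section 3 states the theorems and relates them to earlier work. Section 4 compares the limit law with the published simulations, and Section 5 discusses the scope of the results. Proofs are in the Appendix.

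## 2. CONVEX CLASSIFIERS

### 2.1 Framework

Let $X_1,\dots,X_n$ be independent $N(0,I_d)$ vectors, with $d\ge2$. Section 3.2 also allows the uniform distribution on the unit ball. Set $Y_i=\mathrm{Sign}(X_{i1})$, and then reverse $k$ labels chosen independently of the inputs. Both $d$ and $k$ may depend on $n$. Independent flips are covered by conditioning on their number. As in Shen et al. (2003), the excess generalization error of $f$ is

$$e(f)=(1-2k/n)\,P\{\mathrm{Sign}f(X)\ne \mathrm{Sign}(X_1)\},$$

where $X_1$ here denotes the first coordinate of a new input $X$.

For $f(x)=\beta\cdot x+\beta_0$, a loss $\ell$, and $C\in(0,\infty]$, consider the cost

$$\sum_{i=1}^n\ell(Y_if(X_i))+\frac{|\beta|^2}{2C}.\tag{1}$$

Call $f$ a *convex classifier* if $\beta\neq0$ and $\beta$ minimizes (1), with $\beta_0$ held fixed, for some $C$ and some convex $\ell:\mathbb R\to\mathbb R$ that is strictly decreasing on $(-\infty,0]$. Let $\mathcal C_n$ be the set of these classifiers. It depends on the sample, and it contains the output of any procedure that selects a convex loss and a tuning parameter, however the selection is made.

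ψ-learning uses (1) with $\ell=\psi$. Here $0\le\psi\le2$, $\psi=2$ on $(-\infty,0)$, $\psi(0)\ge1$, and $\psi=0$ on $(1,\infty)$.

### 2.2 Properties of Convex Classifiers

Write $f(x)=M(\theta\cdot x+b)$ with $M>0$ and $|\theta|=1$. Put $V_i=Y_iX_i$, so that the normalized margins are $m_i=\theta\cdot V_i+bY_i$. A vector $w\in\mathbb R^n$ is *antitone in the margins* if $m_i<m_j$ implies $w_i\ge w_j$. Call $f$ *balanced* if

$$\sum_{i=1}^n w_iV_i=\lambda\theta\tag{2}$$

for some $\lambda\ge0$ and some nonzero $w$ that is antitone in the margins.

**Proposition 1.**

(a) A convex classifier with a negative margin is balanced. More generally, $f$ is balanced if $\beta$ minimizes the sum of a symmetric convex function $\Omega:\mathbb R^n\to\mathbb R$ of $(Y_if(X_i))_{i\le n}$ and a nondecreasing convex function of $|\beta|$, unless that vector is an unconstrained minimizer of $\Omega$.

(b) If (2) holds with $w_i>0$ whenever $m_i<0$, then $f\in\mathcal C_n$.

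(c) If $f$ is not balanced and its margins are not all equal, then $f$ is *dominated*. That is, there is a linear $g$ with a slope of smaller norm such that $\sum_i\ell(Y_ig(X_i))\le\sum_i\ell(Y_if(X_i))$ for every convex $\ell$, with strict inequality if $\ell$ is strictly convex.

Part (a) covers criteria based on ordered margins, or on their mean and variance. The proposition is an analog of the description of efficient portfolios by Dybvig and Ross (1982).

The next result is our benchmark. It is a $d$-dimensional version of the linear example of Shen et al. (2003), and it follows from familiar localization arguments (Massart and Nédélec 2006; Balcan and Long 2013).

**Proposition 2.** Suppose that $d=o(n)$, that $k\le\eta_0n$ for a constant $\eta_0<1/2$, and that $C\ge n^2$. Then any ψ-learning solution satisfies $e(\hat f_\psi)=O_p(d/n)$.

## 3. LEARNING THEORY

### 3.1 Theory

**Assumption A.** For a constant $\eta_0<1/2$, $\;d(\log n)^{20}\le k\le\eta_0n$.

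The exponent 20 has not been optimized. Define

$$r_n=\left\{\frac{k}{2\pi n(n-k)}\right\}^{1/2}.$$

**Theorem 1.** Under Assumption A,

$$\inf_{f\in\mathcal C_n}e(f)=r_n\left\{\sqrt{(d-\log n)_+}+o_p(\sqrt d)\right\}.$$

The infimum over all balanced classifiers has the same expansion.

Combining this with Propositions 1 and 2 gives the following.

**Corollary 1.** Suppose also that $\liminf d/\log n>1$, and let $\hat f_\psi$ be as in Proposition 2. Then

$$\frac{e(\hat f_\psi)}{\inf_{f\in\mathcal C_n}e(f)}=O_p\big(\sqrt{d/k}\big).$$

With probability tending to 1, both $\hat f_\psi$ and the Bayes decision function $x_1$ are dominated.

When $d<\log n$, an oracle can choose a loss that cancels the sampling error. A Lipschitz loss chosen in advance cannot do so.

**Assumption B.** The convex losses $\ell_n$ and the parameters $C_n$ are nonrandom. The left derivative $\ell_n'(0-)$ is negative, and $\sup_t|\ell_n'(t)|\le A|\ell_n'(0-)|$ for a constant $A$. Either $C_n<\infty$ or $\ell_n$ is bounded below.

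Put $k^\pm=k\pm\lceil k/\log n\rceil$ and $a_n=(1+1/\log n)k/(n-k)$. The *two-level rule* is $f(x)=\theta\cdot x$, where $\theta$ solves the convex program

$$\max_{|\theta|\le1}\Big\{(1-a_n)\,(\text{sum of the }k^+\text{ smallest }\theta\cdot V_i)+a_n\sum_{i=1}^n\theta\cdot V_i\Big\}.\tag{3}$$

**Theorem 2.** Suppose that Assumption A holds. In each part, $\chi_{d-1}$ denotes a random variable having the chi distribution with $d-1$ degrees of freedom.

(a) Under Assumption B, any minimizer $\hat f$ of (1), with or without an intercept, satisfies $e(\hat f)\ge r_n\{\chi_{d-1}-o_p(\sqrt d)\}$.

(b) The two-level rule satisfies $e(f)\le r_n\{\chi_{d-1}+o_p(\sqrt d)\}$.

*Remark 1.* With a fixed fraction of flipped labels and $d\gg\log n$, the best convex classifier has error of order $(d/n)^{1/2}$, against $d/n$ for ψ-learning. This is the gap that Shen et al. (2003) anticipated for the SVM.

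*Remark 2.* The constant has an informal explanation. Each observation adds noise in proportion to its weight $w_i$, but only the weight at the boundary pulls the classifier toward the truth. Normalize that weight to 1. Convexity forces a weight of at least 1 on the flipped points. The condition $\lambda\ge0$ in (2) then forces an average weight of at least $k/(n-k)$ on the others. Hence $|w|^2\ge kn/(n-k)$. A ψ loss escapes this bound by giving no weight to distant flipped points.

We now compare these results with earlier work. The best-known negative results for convex losses concern bias. They construct distributions under which the population minimizer classifies poorly (Long and Servedio 2010; Daniely, Linial, and Shalev-Shwartz 2014; Awasthi, Balcan, Haghtalab, and Urner 2015; Diakonikolas, Gouleakis, and Tzamos 2019). Our model has no such bias, because a population minimizer can be taken proportional to $x_1$ (Li and Duan 1989). The price in Theorem 1 is due to variance.

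Variance has been studied for one fixed loss at a time. Koo, Lee, Kim, and Park (2008) proved asymptotic normality of the SVM under a fixed nonseparable distribution. Taheri, Pedarsani, and Thrampoulidis (2021) bounded the accuracy of fixed convex losses when $n/d$ is constant. The closest idea is that of Feng, Kao, Xu, and Samworth (2024), who found the convex loss of least asymptotic variance in linear regression. None of these results bounds the error of all convex classifiers on one sample, or covers a vanishing fraction of flips.

The weights in (3) correspond to the leaky rectifier loss associated with Bylander (1994); see also Diakonikolas et al. (2019). The term $\log n$ is the statistical dimension of the monotone cone. It also governs whether the convex hull of a random bridge contains the origin (Kabluchko, Vysotsky, and Zaporozhets 2017). Our main lemma is in the spirit of the asymptotic linearity of rank statistics (Jurečková 1969), but it is uniform over all monotone scores.

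### 3.2 The Hinge and Logistic Losses

Now fix $d$, and let $X$ be standard normal or uniform on the unit ball. Let $p$ be the density of $|X_1|$ at 0. Put $\tilde X=(X_2,\dots,X_d,1)$ and $\Sigma=E(\tilde X\tilde X^T\mid X_1=0)$. With $\omega=-\ell'$, define

$$\mu_1=\int_0^\infty t\,\omega(t)\,dt,\qquad \mu_2=\int_0^\infty\omega(t)^2\,dt.$$

The triple $(\omega(0),\mu_1,\mu_2)$ is $(1,1/2,1)$ for the hinge loss. It is $(1/2,\ \pi^2/12,\ \log2-1/2)$ for the logistic loss $\log(1+e^{-t})$.

Let $W$ be the sum of $|X_{i1}|$ over the flipped observations. Define $M_n>0$ and $N$ by

$$\frac{np\mu_1}{M_n^2}=W+\frac{M_n}{C},\qquad N=\frac{np}{M_n}.\tag{4}$$

**Theorem 3.** Let $\hat f$ minimize (1), with an intercept, for the hinge or logistic loss. Suppose that $k=o(n)$ and that $C=C_n$ is nonrandom with $nC\to\infty$. If $k=0$, suppose also that $C=o(n^2)$. Then

$$\frac{n\,e(\hat f)}{\sqrt N}\ \xrightarrow{\ \mathcal D\ }\ \frac{\sqrt{\mu_2}}{2\omega(0)}\;E\big\{|G^T\Sigma^{-1/2}\tilde X|\ \big|\ X_1=0,\,G\big\},$$

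where $G\sim N(0,I_d)$ is independent of $X$. The convergence also holds conditionally on $W$, in probability.

For $k\ge1$ and $C=\infty$, we have $N=(npW/\mu_1)^{1/2}$. The error therefore has exact order $k^{1/4}n^{-3/4}$, even when $k=1$. A finite $C$ only increases $N$. With no flips and fixed $C$, the order is $n^{-2/3}$.

This explains the effect of one label. A flipped point holds the norm of the slope to order $\sqrt n$. About $\sqrt n$ correctly labeled points then fall inside the margin, and their fluctuations determine the error.

## 4. NUMERICAL EXAMPLE

For the unit disk, $p=4/\pi$ and $\Sigma=\mathrm{diag}(1/3,1)$. For the hinge loss, the limit in Theorem 3 has mean

$$(2\pi)^{-1/2}\int_0^1(1+3x^2)^{1/2}dx=.5506.$$

Table 1 compares the resulting approximation $.5506\,E\sqrt N/n$ with the average SVM errors in table 1 of Shen et al. (2003). We treat $C=10^7$ as infinite. For one flip we use $EW^{1/4}=.7639$. For more flips we replace $W$ by its mean, $4k/(3\pi)$.

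*Table 1. Predicted SVM Error, With the Published Simulation Average in Parentheses*

| Setting | $n=50$ | $n=100$ | $n=200$ | $n=400$ |
|---|---|---|---|---|
| 0 flips, $C=10$ | .0336 (.0327) | .0212 (.0181) | .0133 (.0133) | .0084 (.0087) |
| 1 flip, $C=10^7$ | .0283 (.0318) | .0168 (.0159) | .0100 (.0108) | .0059 (.0061) |
| 2 flips, $C=10^7$ | .0355 (.0353) | .0211 (.0201) | .0126 (.0132) | .0075 (.0078) |
| 10% flips, $C=10^7$ | .0446 (.0457) | .0316 (.0337) | .0223 (.0228) | .0158 (.0170) |

The published averages have standard errors of 5% to 6%. Fourteen of the sixteen predictions lie within 8% of them. The last row extrapolates beyond the condition $k=o(n)$.

## 5. DISCUSSION

The statistical advantage claimed for ψ-learning is an advantage over convexity itself. It appears even in a model where convex losses are unbiased, and it survives arbitrary tuning once the dimension exceeds $\log n$ by a constant factor.

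The bounds are not computational. A procedure that solves several convex problems and discards observations between them uses weights that are not antitone, so it can escape Theorem 1. We have not treated kernels, or penalties that favor particular directions. Theorems 1 and 2 are proved only for Gaussian inputs, and they leave open the transition near $k=d$, where the two rates meet.

## APPENDIX: PROOFS

**Proof of Proposition 1.** (a) The first-order condition gives (2), with $-w$ a subgradient of $\Omega$. The hypotheses ensure that $w\ne0$. Exchanging coordinates $i$ and $j$ leaves $\Omega$ unchanged, so the subgradient inequality gives $(w_i-w_j)(m_j-m_i)\ge0$.

(b) Choose a bounded nonincreasing $\omega$, positive on $(-\infty,0)$, with $\omega(Mm_i+)\le w_i\le\omega(Mm_i-)$ for all $i$. Then (2) is the first-order condition for $\ell=-\int\omega$ and $C=M/\lambda$.

(c) Let $\mathcal A$ consist of the nonempty proper index sets $A$ such that $m_i\le m_j$ for $i\in A$ and $j\notin A$. We seek $h$ with

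$$\theta\cdot h<0,\qquad \sum_{i=1}^nV_i\cdot h=0,\qquad \sum_{i\in A}V_i\cdot h>0\quad(A\in\mathcal A).$$

If none exists, Motzkin's theorem of the alternative gives (2) with $w=a\mathbf 1+\sum_Aa_A\mathbf 1_A$, where $\lambda$ and the $a_A$ are nonnegative and not all zero. This $w$ is antitone. If some $a_A>0$, then the mean of $w$ over the smallest margins exceeds its mean over the largest. Otherwise $\lambda>0$. In both cases $w\ne0$, so $f$ is balanced, a contradiction.

For small $s>0$, the vector $\theta+sh$ thus has a smaller norm, the same total margin, and a larger sum of the $j$ smallest margins for each $j<n$. The Hardy–Littlewood–Pólya majorization inequality completes the proof. ∎

**Proof of Proposition 2.** Comparison with the function $nx_1$ gives $\sum_i\psi(Y_i\hat f_\psi(X_i))\le2k+O_p(1)$. Hence $\hat f_\psi\not\equiv0$ with probability tending to 1. At most $d$ inputs lie on its boundary, so it makes at most $k+O_p(d)$ training errors.

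Let $D=\{x:\mathrm{Sign}f(x)\ne\mathrm{Sign}(x_1)\}$. The number of errors of $f$, minus $k$, is the number of unflipped points in $D$ minus the number of flipped points in $D$. By the uniform law for Vapnik–Chervonenkis (VC) classes, we may restrict attention to $f=x_1+\gamma\cdot\tilde x$ with $|\gamma|\le1$.

Fix $K\ge1$, and consider $r/2<|\gamma|\le r$ with $d/n\le r\le2$. The part of $D$ in the slab $|x_1|\le Kr$ has probability at least $c_0r$, for an absolute constant $c_0>0$. By symmetrization and the VC bound, the counts in this part deviate from their means by a supremum with expectation $O(\sqrt{dnKr})$.

Outside the slab, the number of points in $D$ is at most

$$\sum_{|X_{i1}|>Kr}\frac{(\gamma\cdot\tilde X_i)^2}{X_{i1}^2}\le cr^2\Big\{\sum_{|X_{i1}|>Kr}X_{i1}^{-2}+\frac{d+nr}{(Kr)^2}\Big\}\le \frac{c'nr}K.$$

These inequalities hold uniformly in $\gamma$, except with probability $O(1/(nr))$. The first is the Gaussian operator norm bound (Chevet's inequality and concentration), and the second uses Chebyshev's inequality.

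For a large fixed $K$, every such $f$ therefore makes at least $k+c''nr$ errors, except with probability $O(\sqrt{d/(nr)})$. Sum over $r=2^ld/n$ for $l\ge l_0$, and let $l_0\to\infty$. ∎

### Notation and Tools

Until the proof of Theorem 3, Assumption A is in force. Assertions hold with probability tending to 1, and $c$ denotes a positive constant that may change. Put

$$L=\log n,\quad \kappa=\sqrt{2/\pi}\,(n-2k),\quad\sigma^2=\frac{kn}{n-k},\quad R=\frac{L\sqrt{dk}}n,\quad\tau=RL^3.$$

Then $R\le L^{-9}k/n$ and $\tau\le L^{-6}k/n$. Passing to subsequences, we assume that $k/n$ converges and that $d/L\to\xi\in[0,\infty]$.

Write $V_i=(U_i,Z_i)$ with $U_i$ real, and relabel so that $U_1<\dots<U_n$. The first $k$ observations are then the flipped ones. The $n\times(d-1)$ matrix $Z$ is standard Gaussian, the $Y_i$ are independent random signs, and $U$, $Z$, and $Y$ are independent. Let $\nu$ be the mean measure of the points $(V_i,Y_i)$. Relative to the law of an independent standard normal vector and random sign, it has density $n+(n-2k)\mathrm{Sign}(u)$. We also write $\nu$ for its first marginal.

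Write $\theta=(\theta_1,\theta_\perp)$, let $e_1$ be the first unit vector, and set

$$\mathcal N=\{(\theta,b):|\theta|=1,\ |\theta-e_1|+|b|\le R\}.$$

If $\theta_1>0$, the probability of disagreement with $\mathrm{Sign}(X_1)$ is smallest at $b=0$, where it equals $\pi^{-1}\arcsin|\theta_\perp|$. It is also at least $|\Phi(b)-1/2|$, where $\Phi$ is the normal distribution function. If $\theta_1\le0$ or $f$ is constant, it is at least $1/2$. Hence

$$e(f)\ge cR\ \text{ outside }\mathcal N,\qquad e(f)\ge r_n\kappa|\theta_\perp|/\sigma\ \text{ on }\mathcal N.\tag{A.1}$$

The second bound is an asymptotic equality when $b=0$.

Let $\mathcal K=\{v:v_1\ge\dots\ge v_n\}$, and let $\Pi$ be the projection onto $\mathcal K$. Let $g\sim N(0,I_n)$ and $g'\sim N(0,I_{d-1})$ be independent of each other and of the data. We use four known facts.

**(T1)** For a class of VC dimension $v$, all of its sets $D$ satisfy $|\#D-\nu(D)|\le c\{\sqrt{\nu(D)vL}+vL\}$, where $\#D$ counts sample points. This is the relative deviation inequality (Boucheron, Bousquet, and Lugosi 2005, thm. 5.1), applied separately to the flipped and unflipped points.

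**(T2)** For bounded $T\subset\mathbb R^n$, $E\sup_T\big||Z^Tv|-\sqrt{d-1}\,|v|\big|\le cE\sup_T|g\cdot v|$ (Vershynin 2018, thm. 9.1.1).

**(T3)** For compact $S$ and continuous $h$, put

$$\Lambda=\min_S\{|Z^Tw|+h(w)\},\qquad \Lambda'=\min_S\{(|w||g'|-g\cdot w)_++h(w)\}.$$

Then $P(\Lambda<x)\le2P(\Lambda'\le x)$. If $S$ and $h$ are convex, then also $P(\Lambda>x)\le2P(\Lambda'\ge x)$. This is Gordon's comparison theorem, in the form given by Thrampoulidis, Oymak, and Hassibi (2015).

**(T4)** $E|\Pi g|^2=\sum_{j\le n}1/j$ (Amelunxen, Lotz, McCoy, and Tropp 2014). By Gaussian concentration, $\sup\{g\cdot v:v\in\mathcal K,|v|\le1\}=|\Pi g|=\sqrt L+O_p(1)$.

**Lemma A.1.**

(a) For every index set $S$, the matrix with rows $(V_i,Y_i)$, $i\in S$, has norm at most $c\sqrt{d+|S|L}$. The full matrix has norm at most $c\sqrt n$.

(b) Every interval $I$ contains between $\nu(I)/2-cL$ and $2\nu(I)+cL$ of the $U_i$. Also $\max_i|U_i|\le2\sqrt L$, and the first and last $\lceil L^5\rceil$ spacings of $U$ exceed $n^{-1/4}$.

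(c) Every block $B$ of consecutive indices satisfies $|\sum_{i\in B}(Z_i,Y_i)|\le c\sqrt{|B|dL}$.

(d) Every intersection $D$ of two halfspaces of $\mathbb R^{d+1}$ satisfies

$$\Big|\sum_{(V_i,Y_i)\in D}V_i-\int_DV\,d\nu\Big|\le c\{L\sqrt{d\,\nu(D)}+dL^{3/2}\}.$$

**Proof.** Parts (a) and (c) follow from Gaussian concentration, Hoeffding's inequality, and union bounds.

The counts in (b) follow from (T1), and the bound on the maximum is standard. For the spacings, transform the half-normal variables $|U_i|$ in either group by their cumulative hazard. The $j$th spacing from the top is then exponential with mean $1/j$. The hazard rate is at most $c\sqrt L$ on $[0,2\sqrt L]$, so a union bound applies.

For (d), take a unit vector $a$. The truncation of $a\cdot V$ at $\pm c_1\sqrt L$ is

$$\int_0^{c_1\sqrt L}\big(1\{a\cdot V>x\}-1\{a\cdot V<-x\}\big)\,dx.$$

Thus (T1), for intersections of three halfspaces, bounds the truncated sum uniformly in $a$. For large $c_1$, part (a) shows that at most $d/L$ points are truncated, and that they contribute at most $cd$. Truncation changes the integral by $O(1)$. ∎

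For $w$ antitone in the margins, let $w^\circ\in\mathcal K$ be its decreasing rearrangement, and define

$$\Gamma(\theta,w)=\sum_iw_i\{Z_i-(\theta\cdot V_i)\theta_\perp\}.$$

Equation (2) implies that $\Gamma(\theta,w)=0$. Below, $o_p$ terms are uniform over $\mathcal N$ and over the weights.

**Lemma A.2: Uniform Linearization.** For every $(\theta,b)\in\mathcal N$ and every $w$ antitone in its margins, there is $\bar w\in[w^\circ_{k^+},w^\circ_{k^-}]$ such that

$$|\Gamma(\theta,w)+\kappa\bar w\,\theta_\perp|=|Z^Tw^\circ|+o_p(\sqrt d)\,|w|.$$

**Proof.** *Step 1: The mean.* Write $m=\theta\cdot V+bY$. Let $H$ be the distribution function of $|\theta_\perp|G+b\epsilon$, where $G$ is standard normal and $\epsilon$ is an independent sign. We claim that

$$\int_{m\le t}\{Z-(\theta\cdot V)\theta_\perp\}\,d\nu=-\kappa\theta_1H(t)\,\theta_\perp.\tag{A.2}$$

This is clear if $\theta_\perp=0$. Otherwise write $\theta=(\cos\rho,v\sin\rho)$ and $\theta'=(-\sin\rho,v\cos\rho)$, with $|v|=1$. Under the standard normal law, $s=\theta\cdot V$, $s'=\theta'\cdot V$, and the remaining component of $V$ are independent. Also $\mathrm{Sign}(U)=\mathrm{Sign}(s\cot\rho-s')$. With $\phi$ the normal density,

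$$E\{s'\,\mathrm{Sign}(U)\mid s\}=-2\phi(s\cot\rho),\qquad\phi(s)\phi(s\cot\rho)=\phi(0)\phi(s/\sin\rho).$$

Therefore $\int_{m\le t}\{V-(\theta\cdot V)\theta\}\,d\nu=-\kappa\sin\rho\,H(t)\theta'$. The last $d-1$ coordinates give (A.2).

*Step 2: Few points change sides.* Let $S=\{i:|m_i-U_i|>\tau\}$. Lemma A.1(a) gives $|S|\tau^2\le cR^2(d+|S|L)$, so $|S|\le cdL^{-6}$. Hence at most $ckL^{-6}$ indices belong to $S$ or satisfy $|U_i|\le2\tau$. If $t_j$ is the $j$th smallest margin, it follows that

$$t_j<-\tau\quad(j\le k^-),\qquad t_j>\tau\quad(j\ge k^+).\tag{A.3}$$

Both $H(-\tau)$ and $1-H(\tau)$ are smaller than any power of $1/n$.

Order the indices by increasing margin, breaking ties by decreasing weight. Let $A_j$ consist of the first $j$, and put $J=\lceil\max(L^5,dL^{-2})\rceil$.

Take $j\ge J$ and $t=t_j$. Since $j>|S|$, we have $t\ge-3\sqrt L$. Then

$$\nu[t-\tau,t+\tau]\le cL^{-5}\,\nu(-\infty,t-\tau)\le cL^{-5}j.\tag{A.4}$$

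If $t+\tau\le0$, the first inequality holds because $(\log\Phi)'\le c\sqrt L$ on this range. Otherwise it holds because the two measures are at most $2n\tau$ and at least $k/2$, respectively. The second inequality follows from Lemma A.1(b) and the inclusion $\{i:U_i<t-\tau\}\subset A_j\cup S$.

Consequently $A_j$, $\{i:U_i\le t\}$, and $\{1,\dots,j\}$ differ pairwise in at most $c(L^{-5}j+L+|S|)\le cL^{-4}j$ indices.

*Step 3: One level set.* Put $\tilde A_j=\{1,\dots,j\}$ for $j\ge J$, and $\tilde A_j=A_j$ for $j<J$. We show that, for all $j$,

$$\Big|\Gamma(\theta,\mathbf 1_{A_j})+\kappa\theta_1H(t_j)\theta_\perp-\sum_{i\in\tilde A_j}Z_i\Big|\le cL^{-1}\sqrt{dj}.\tag{A.5}$$

First let $j\le dL^5$. The term containing $H$ is negligible by (A.3). By Lemma A.1(a),

$$\Big|\theta_\perp\sum_{A_j}\theta\cdot V_i\Big|\le cR\sqrt{j(d+jL)},\qquad\Big|\sum_{A_j}Z_i-\sum_{\tilde A_j}Z_i\Big|\le c\sqrt{L^{-4}j\,(d+L^{-3}j)}.$$

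Both bounds are at most $cL^{-1}\sqrt{dj}$.

Now let $j>dL^5$ and $t=t_j$. By general position, at most $2d$ margins equal $t$. Replacing $A_j$ by $\{i:m_i\le t\}$ therefore costs at most $cd\sqrt L$. Apply Lemma A.1(d) to the sets

$$\{m\le t<U\},\qquad\{U\le t<m\},\qquad\{m\le t\}.$$

Since $\nu(|m-U|>\tau)\le1$, (A.4) bounds their measures by $cL^{-4}j$, $cL^{-4}j$, and $cj$. The deviation for the third set is multiplied by $|\theta_\perp|\le R$. Using (A.2) and $\int_{U\le t}Z\,d\nu=0$, we obtain (A.5) with $\{i:U_i\le t\}$ in place of $\tilde A_j$. These two sets differ by one block of at most $cL^{-4}j$ indices, so Lemma A.1(c) gives (A.5).

The same argument applies to the set $A_j'$ of the last $j$ indices, with $1-H$ in place of $H$. The counterpart of (A.4) holds because the density of $\nu$ is at most $2n\phi$ everywhere and at least $n\phi$ on $(0,\infty)$.

*Step 4: Summation.* Decomposing the positive and negative parts of $w$ into level sets gives

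$$w=\sum_j\alpha_j\mathbf 1_{A_j}-\sum_j\alpha_j'\mathbf 1_{A'_j},\qquad \alpha_j,\alpha_j'\ge0,\qquad\sum_j(\alpha_j+\alpha_j')\sqrt j\le c\sqrt L\,|w|.\tag{A.6}$$

The inequality follows from summation by parts and the Cauchy–Schwarz inequality.

Define $\tilde w$ by using $\tilde A_j$ and $\tilde A'_j$ in (A.6), and sum (A.5). By (A.3), the coefficient of $\kappa\theta_1\theta_\perp$ differs negligibly from some $\bar w\in[w^\circ_{k^+},w^\circ_{k^-}]$. Monotonicity gives $|\bar w|\le c|w|/\sqrt k$, and $1-\theta_1\le R^2$, so $\theta_1$ may be replaced by 1. Thus

$$|\Gamma(\theta,w)+\kappa\bar w\theta_\perp-Z^T\tilde w|\le cL^{-1/2}\sqrt d\,|w|.$$

Suppose that $d\le L^7$. Then $J=\lceil L^5\rceil$ and $\max_i|m_i-U_i|\le cR\sqrt{d+L}\le n^{-1/3}$. By Lemma A.1(b), the extreme observations keep their ranks, so $\tilde w=w^\circ$.

Suppose that $d>L^7$. Step 2 and (A.6) give $|\tilde w-w|\le cL^{-3/2}|w|$. Each of $\tilde w/|w|$ and $w^\circ/|w|$ is the sum of a vector in $\mathcal K$ and a vector with at most $2J$ nonzero entries, both of norm at most 1. For the set of such sums, the right side of (T2) is $O(\sqrt L+\sqrt{JL})=o(\sqrt d)$. Hence $|Z^T\tilde w|$ and $|Z^Tw^\circ|$ both equal $\{\sqrt d+o_p(\sqrt d)\}|w|$. ∎

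For small fixed $\varepsilon>0$, let $I_\varepsilon$ be the set of integers in $[\varepsilon k,k]\cup[\varepsilon n,(1-\varepsilon)n]$. A set used as a subscript denotes restriction to that set.

**Lemma A.3.** If (2) also holds in Lemma A.2, then

$$\sigma|\bar w|\le|w^\circ_{I_\varepsilon}|+\{c\sqrt\varepsilon+o_p(1)\}|w|,$$

where $c$ may depend on $\lim k/n$ but not on $\varepsilon$.

**Proof.** Take $|w|=1$. Suppose first that $k/n\to0$, so that $\sigma^2\sim k$. If $\bar w\ge0$, then $w_i^\circ\ge|\bar w|$ on $[\varepsilon k,k^-]$. If $\bar w<0$, then $w_i^\circ\le-|\bar w|$ on $[n/2,(1-\varepsilon)n]$. Either case gives the claim.

Suppose now that $\lim k/n>0$. Let $w_-$ and $w_+$ be the means of $w^\circ$ over $i\le k$ and over $i>k$. Sorting is a contraction, so (2) and Lemma A.1(a) give $0\le\lambda\le w^\circ\cdot U+cR\sqrt n$. Chebyshev's sum inequality, applied within each group, gives

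$$w^\circ\cdot U\le\sqrt{2/\pi}\,\{(n-k)w_+-kw_-\}+o_p(\sqrt n).$$

Therefore, up to errors $o_p(n^{-1/2})$,

$$w_-\ \ge\ \bar w\ \ge\ w_+\ \ge\ \frac k{n-k}\,w_-,$$

where the first two inequalities follow from monotonicity. Because $k/(n-k)$ stays away from 1, this also implies $\bar w\ge-o_p(n^{-1/2})$.

Let $u$ equal 1 on the first $k$ indices and $k/(n-k)$ on the rest. Then $|u|=\sigma$ and

$$w^\circ\cdot u=k(w_-+w_+)\ge\sigma^2|\bar w|-o_p(\sigma).$$

Outside $I_\varepsilon$, the norm of $u$ is at most $c\sqrt\varepsilon\,\sigma$. The Cauchy–Schwarz inequality finishes the proof. ∎

For $w\in\mathcal K$, let $F_w(\theta)$ be the inner product of $w$ with the increasing rearrangement of $(\theta\cdot V_i)_{i\le n}$. This is the minimum of $\sum_iw_i^\pi\,\theta\cdot V_i$ over all rearrangements $w^\pi$ of $w$. Hence $F_w$ is concave and positively homogeneous.

**Lemma A.4.** Let $w\in\mathcal K$, possibly depending on the data, satisfy $w\cdot U>0$, $w_{k^+}\ge1/2$, and $|w|\le c\sigma$. Any maximizer $\hat\theta$ of $F_w$ on the unit ball defines a classifier $f(x)=\hat\theta\cdot x$ that is balanced and belongs to $\mathcal C_n$. Moreover,

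$$e(f)\le r_n\Big\{\frac{|Z^Tw|}{\sigma\,w_{k^+}}+o_p(\sqrt d)\Big\}\{1+o(1)\}.$$

**Proof.** Since $F_w(e_1)>0$, we have $|\hat\theta|=1$ and $\hat\theta\ne-e_1$. Suppose that $|\hat\theta-e_1|>R$. Let $\theta$ be the point at distance $R$ from $e_1$ on the shorter arc to $\hat\theta$. Then $F_w(\theta)>0$, and $\hat\theta=\theta\cos\delta+\theta'\sin\delta$ for some $\delta\in(0,\pi)$, with $\theta'$ as in Step 1 above.

Let $w^\pi$ be a minimizing rearrangement at $\theta$, and put $Q=\sum_iw_i^\pi V_i$. Lemma A.2, (T2), and (T4) give

$$\theta_1\,Q\cdot\theta'=\Gamma(\theta,w^\pi)\cdot\theta_\perp/|\theta_\perp|\le-cnR+O_p\big(\sigma\sqrt{d+L}\big)<0.$$

Hence $F_w(\hat\theta)\le Q\cdot\hat\theta<F_w(\theta)$, a contradiction. So $(\hat\theta,0)\in\mathcal N$.

By optimality, some convex combination of the minimizing rearrangements at $\hat\theta$ satisfies (2). It is antitone, and by (A.3) it is positive on the negative margins. Proposition 1(b) gives $f\in\mathcal C_n$. Applying Lemma A.2 to each rearrangement and averaging yields

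$$\kappa\,w_{k^+}|\hat\theta_\perp|\le|Z^Tw|+o_p(\sigma\sqrt d).$$

Now use the asymptotic equality in (A.1). ∎

**Proof of Theorem 2(b).** The objective in (3) is $F_{w^0}$, where $w^0$ equals 1 on the first $k^+$ indices and $a_n$ on the rest. We have $|w^0|\sim\sigma$ and

$$w^0\cdot U\ge\sqrt{2/\pi}\,k/L-O_p(\sqrt k)>0.$$

The variable $|Z^Tw^0|/|w^0|$ has the $\chi_{d-1}$ distribution, so Lemma A.4 gives the result. ∎

**Proof of Theorem 1.** *Lower bound.* Only the case $\xi>1$ needs proof. By (A.1), (A.3), and Proposition 1(a), it suffices to treat balanced classifiers in $\mathcal N$. Write $I=I_\varepsilon$.

On each of the at most two intervals making up $I$, a unit vector $v\in\mathcal K$ is monotone and bounded by $c_\varepsilon/\sqrt{\text{length}}$. Summation by parts and Kolmogorov's inequality give $\sup_vg_I\cdot v_I=O_p(1)$. The restriction of $v$ to $I^c$ is also monotone, so (T4) gives

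$$g\cdot v\le\sqrt L\,|v_{I^c}|+O_p(1).$$

Apply (T3) with $h(v)=\sqrt L\,|v_{I^c}|$. Uniformly over unit vectors $v\in\mathcal K$,

$$|Z^Tv|\ge\sqrt d-\sqrt L\,|v_{I^c}|-O_p(1).$$

Now take $w$ in (2) with $|w|=1$. Put $x=|w_I^\circ|$ and $y=1-\sqrt{(1-x^2)/\xi}$. Lemmas A.2 and A.3 yield

$$\kappa|\bar w||\theta_\perp|\ge\sqrt d\,\{y-o_p(1)\},\qquad\sigma|\bar w|\le x+c\sqrt\varepsilon+o_p(1).$$

We have $y\ge1-\xi^{-1/2}>0$. The Cauchy–Schwarz inequality also gives $y\ge x\sqrt{1-1/\xi}$. Dividing the two bounds,

$$\kappa|\theta_\perp|/\sigma\ge\sqrt d\,\big\{\sqrt{1-1/\xi}-O(\sqrt\varepsilon)-o_p(1)\big\}.$$

Use (A.1), and let $\varepsilon\to0$.

*Upper bound.* If $\xi=\infty$, the two-level rule suffices. Let $\xi<\infty$. Fix $T>0$ and a small $\delta>0$, and put $w^1=w^0+\delta\sqrt{k/n}\,\mathbf 1$. Conditionally on $U$, consider the compact convex set

$$S=\big\{w^1+v:\ v\in\mathcal K,\ |v|\le T\sigma,\ v_{k^+}\ge-\delta,\ v\cdot U\ge-\tfrac12\delta\kappa\sqrt{k/n}\big\}.$$

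Since $\sum_iU_i\sim\kappa$, every $w\in S$ satisfies the conditions of Lemma A.4, with $w_{k^+}\ge1-\delta$.

To bound $\Lambda'$ in (T3), with $h=0$, take $v=T\sigma\,\Pi g/|\Pi g|$. The min–max formula for isotonic regression gives

$$\min_{i\le j}\mathrm{ave}(g_i,\dots,g_n)\le(\Pi g)_j\le\max_{i\ge j}\mathrm{ave}(g_1,\dots,g_i).$$

Hence $(\Pi g)_j=O_p(\min(j,n+1-j)^{-1/2})$ for each nonrandom $j=j_n$. It follows that $v_{k^+}=o_p(1)$ and, by monotonicity, that $|v_{I_\varepsilon}|=o_p(\sigma)$ for every fixed $\varepsilon$.

Outside $I_\varepsilon$, the norms of $U/\sqrt n$ and $w^1/\sigma$ become arbitrarily small as $n\to\infty$ and then $\varepsilon\to0$. Therefore $v\cdot U=o_p(\sigma\sqrt n)$ and $v\cdot w^1=o_p(\sigma^2)$. In particular, $w=w^1+v$ belongs to $S$, and

$$\frac{|w||g'|-g\cdot w}{\sigma\sqrt L}=\sqrt{\xi(1+T^2)}-T+O(\delta)+o_p(1).$$

There are three cases.

- If $\xi>1$, the choice $T=(\xi-1)^{-1/2}$ makes the leading expression equal to $\sqrt{\xi-1}$.
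- If $\xi=1$, the leading expression is at most $1/(2T)$, and $T$ is arbitrary.
- If $\xi<1$, the right side is negative for large $T$, so $\Lambda'=0$.

Apply the second half of (T3), use Lemma A.4 for the minimizer of $|Z^Tw|$ on $S$, and let $\delta\to0$. ∎

**Proof of Theorem 2(a).** Theorem 1 covers $d>L^2$, so let $d\le L^2$. By (A.1), we may assume that $\hat f=M(\theta\cdot x+b)$ with $(\theta,b)\in\mathcal N$. Then $|m_i-U_i|\le\tau$ for all $i$. Rescale the cost so that $|\ell'|\le1$ and $-\ell'\ge1/A$ on $(-\infty,0)$. Let $w$ be the weights in (2), so that $-w_i\in\partial\ell(Mm_i)$. We approximate $w^\circ$ by a vector that depends only on $U$.

Let $M_0$ minimize $q(s)=\sum_i\ell(sU_i)+s^2/(2C)$ over $s\ge0$. If $M_0>0$, choose $-w^*_i\in\partial\ell(M_0U_i)$ with $w^*\cdot U=M_0/C$. If $M_0=0$, let $-w_i^*$ be the derivative of $\ell$ at 0 from the side of $U_i$, so that $w^*\cdot U\le0$. Also choose $-w'_i\in\partial\ell(MU_i)$. Both $w^*$ and $w'$ belong to $\mathcal K$ and have norm at least $\sqrt k/A$.

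The cost of $\hat f$ is at most $q(M_0)$. By convexity, it is at least $q(M)-Mw'\cdot(m-U)$. Lemma A.1(c) and (A.6) give

$$|w'\cdot(m-U)|\le c(R^2\sqrt n+RL\sqrt d)|w'|\le cRL\sqrt d\,|w'|.$$

Therefore

$$\sum_i\{\ell(MU_i)-\ell(M_0U_i)+w_i^*(M-M_0)U_i\}\le q(M)-q(M_0)\le cMRL\sqrt d\,|w'|.\tag{A.7}$$

For $x\in[-1,1]$, let $j(x)$, $j'(x)$, and $j^*(x)$ count the entries of $w$, $w'$, and $w^*$ that exceed $x$. Let $t(x)$ be the possibly infinite point where $t\mapsto-\ell'(Mt)$ crosses the level $x$. By Lemma A.1(b),

$$|j(x)-j'(x)|\le\#\{i:|U_i-t(x)|\le\tau\}\le ckL^{-6}.$$

The $i$th summand in (A.7) equals $M\int|U_i-t(x)|\,dx$, taken over $x$ between $w_i'$ and $w_i^*$. By Lemma A.1(b), any $l\ge cL$ of the $U_i$ have total distance at least $c'l^2/n$ from any point. Thus (A.7) implies

$$\int|j'-j^*|^2dx\le cnRL\sqrt d\,|w'|+cL^2\le cL^4|w'|^2.$$

By Hölder's inequality and $|w'|\ge\sqrt k/A$, the last two displays give

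$$\int|j-j^*|^{1/2}dx\le cL^{-3}|w'|.$$

The vector $w^\circ-w^*$ is the integral over $x$ of signed indicators of blocks of length $|j(x)-j^*(x)|$. Using Lemma A.1(c), we obtain

$$|w^\circ-w^*|=o(|w'|),\qquad|Z^T(w^\circ-w^*)|=o(\sqrt d\,|w'|).$$

Likewise $|w^\circ-w'|=o(|w'|)$.

Because $w^*$ depends only on $U$, the variable $|Z^Tw^*|/|w^*|$ has the $\chi_{d-1}$ distribution. Lemma A.2 now gives

$$\kappa|\bar w||\theta_\perp|\ge\{\chi_{d-1}-o_p(\sqrt d)\}|w|.$$

Lemma A.3 gives $\sigma|\bar w|\le\{1+o_p(1)\}|w|$. Together with (A.1), these prove the claim. ∎

**Proof of Theorem 3.** We return to the original indexing, with $U_i=Y_iX_{i1}$, and put $\tilde Z_i=Y_i\tilde X_i$. Given $U_i$, the vector $\tilde Z_i$ is symmetric about 0.

Condition on the $U_i$ of the flipped points. If $k\ge1$, then $W$ has exact order $k$ in probability. Hence (4) and the hypotheses give $M_n\to\infty$, $N\to\infty$, and $k/N\to0$ in probability. By a subsequence argument, we may treat these limits as deterministic.

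The conditional mean cost of the function $Mx_1$ has derivative

$$-(n-k)E\{|X_1|\,\omega(M|X_1|)\}+\sum_{\text{flipped}}|U_i|\,\omega(MU_i)+M/C.$$

At $M=xM_n$ with $x>0$ fixed, the first term is asymptotic to $-np\mu_1/M^2$. The second is $W+O(k/M)$. By (4), the derivative has a zero $\bar M\sim M_n$.

Use local parameters $(a,z)$, with

$$f(x)=\bar M(1+a/\sqrt N)x_1+z\cdot\tilde x/\sqrt N.$$

The $i$th margin moves from $\bar MU_i$ by $\Delta_i=(a\bar MU_i+z\cdot\tilde Z_i)/\sqrt N$. Both losses have the form $\ell(t)=E(T-t)_+$, where $T=1$ or $T$ is standard logistic. Thus

$$\ell(t+\Delta)-\ell(t)=-\omega(t)\Delta+B(t,\Delta),\qquad B(t,\Delta)=E\big[\,|t+\Delta-T|\,;\ T\text{ between }t\text{ and }t+\Delta\big].$$

For the unflipped points, substitute $t=\bar Mu$. Dominated convergence shows that the mean of $\sum_iB(\bar MU_i,\Delta_i)$ tends to

$$\tfrac12E\big[(a^2T^2+z^T\Sigma z)\,1\{T>0\}\big]=\mu_1a^2+\tfrac12\omega(0)z^T\Sigma z.$$

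The cross term vanishes by symmetry. Since $B^2\le|\Delta|B$, the variance of the sum is $O(N^{-1/2})$.

For $t\le0$ and large $N$, both losses satisfy $B(t,\Delta)\le\Delta^2$ and $B(t,2at/\sqrt N)\le ca^2/N$. Because $B$ is convex in $\Delta$, the remainders of the flipped points total $O_p(k/N)=o_p(1)$.

The quadratic part of the penalty is $\zeta_na^2+o(1)$, where $\zeta_n=\bar M^2/(2CN)$ is bounded by (4).

The linear part of the cost has conditional mean 0, by symmetry and the choice of $\bar M$. Write it as $-aG_n'-z\cdot G_n$. The variance of $G_n'$ is bounded. The flipped points contribute $O_p(\sqrt{k/N})$ to

$$G_n=N^{-1/2}\sum_i\omega(\bar MU_i)\tilde Z_i.$$

The covariance of the remaining sum tends to $\mu_2\Sigma$, and its third absolute moments total $O(N^{-1/2})$. Hence $G_n\to N(0,\mu_2\Sigma)$ in distribution.

For fixed $(a,z)$, the change in cost is therefore

$$-aG_n'+(\mu_1+\zeta_n)a^2-z\cdot G_n+\tfrac12\omega(0)z^T\Sigma z+o_p(1).$$

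If convex processes differ pointwise by $o_p(1)$ from quadratics with tight linear terms and uniformly bounded, uniformly positive definite Hessians, then their minimizers differ by $o_p(1)$ (Hjort and Pollard 1993). Thus $\hat a=O_p(1)$ and $\hat z\to N(0,\mu_2\Sigma^{-1}/\omega(0)^2)$ in distribution.

Finally, $X_1$ has density $p/2$ at 0, so

$$e(\hat f)=\frac{p}{2M_n\sqrt N}\Big[E\big\{|\hat z\cdot\tilde X|\ \big|\ X_1=0,\hat z\big\}+o_p(1)\Big].$$

Since $p/M_n=N/n$, the theorem follows. ∎
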